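# Federated Release of Zipfian Documents: The Optimal Local Differential Privacy Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

FedLDA trains topic models on text that is perturbed one word at a time. Under Zipf's law its stated privacy budget is independent of the vocabulary size, but it is linear in the number $l$ of words and is spent again in every iteration. We study the least budget for releasing a whole bag of $l$ words while changing an expected fraction $\eta$ of them. We assume that the words are drawn independently from a private distribution whose mass from position $i$ of a public ranking onwards is at most $i^{-\gamma}$. We give a mechanism that satisfies pure local differential privacy (LDP) on all documents, with
$$\epsilon=O_\gamma\big(\min\{\eta^{-1/\gamma},\,l^{1/(\gamma+1)}\}+\ln(1/\eta)\big).$$
This is bounded in $l$, whereas for small $\eta$ any fixed word-by-word mechanism needs $\Omega(l\ln(1/\eta))$. For fixed $\gamma>0$ and $\delta<1$, we then determine the optimal $(\epsilon,\delta)$-LDP budget up to a factor $1+o(1)$ as $\eta\to0$, uniformly in $l$. The results extend to any fixed number of rankings, one per topic.

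## 1 Introduction

Latent Dirichlet Allocation (LDA) (Blei, Ng, and Jordan 2003) learns topics from the word counts of many documents. When the documents are personal and the collector is not trusted, these counts have to be randomized before they leave the user.

Wang, Tong, and Shi (2020) proposed FedLDA for this setting. Its mechanism, Random Response with Priori (RRP), perturbs each word with probability $\eta$. Their main theorem states that, under Zipf's law, one word is $(\epsilon,2\delta)$-LDP for
$$\epsilon=\ln\frac{1-\eta}{\eta\,\delta\,\delta_0},\qquad \delta_0=\delta-(\delta^{-1/\gamma}+1)^{-\gamma}.$$
A user who submits $l$ words pays $l\epsilon$ per iteration. Ghazi et al. (2021) later found the optimal pure-LDP mechanism for one symbol with a prior. Repeating it still costs a budget linear in $l$.

In this paper we randomize the bag of words as one object and find the optimal budget for doing so. Throughout, accuracy ignores word order, is averaged over the document, and assumes a Zipf tail with respect to public rankings. Privacy needs no assumption. Our contributions are the following.

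- We give Bag Randomized Response (BRR), a pure-LDP mechanism whose budget is bounded independently of the vocabulary size, the document length and the number of training iterations (Theorem 1).
- We determine the optimal budget among all $(\epsilon,\delta)$-LDP mechanisms, with its leading constant, as $\eta\to0$ and uniformly in $l$ (Theorem 2). The Zipf exponent, the number of topics and $\delta$ are held fixed. This is our main result.
- We bound the error of the aggregated counts (Theorem 3). For one topic with $\gamma=1$ and $N$ users, the relative error at rank $k$ can be made $O(\eta^2k^2/\sqrt N)$, at an additive cost $O(\ln(N/\eta))$ in the budget. The bound stated for RRP is $O(\eta k^2)$.

We first fix the model, then describe the protocol and its guarantees, and then compare with earlier work. All proofs are in the supplementary material at the end.

## 2 Preliminaries

### Documents and Zipf's Law

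In LDA, the words of a document are independent samples from a private mixture $\pi$ of $K$ topics. Suppose that each topic has a public ranking of the vocabulary and puts mass at most $i^{-\gamma}$ on the ranks $\ge i$. This is the form of Zipf's law for which $\delta_0$ is the probability of the word at which the tail mass equals $\delta$. The topics themselves need not be known.

Call the best rank of a word, over all topics, its *level*. Each level contains at most $K$ words. After adding dummy words, we may number the words $k=1,2,\dots$ so that $k$ has level $\lceil k/K\rceil$. Every mixture of the topics then belongs to
$$\mathcal Z=\big\{\pi:\ \pi\{k:\lceil k/K\rceil\ge i\}\le i^{-\gamma}\ \text{ for all } i\ge1\big\}.$$
Optimality will always refer to this class. For $K=1$ it is exactly the set of topics with a Zipf tail.

A *bag* is a count vector with finite sum. For bags $x,y$ let
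$$\Delta^-=\sum_k(x_k-y_k)_+,\qquad \Delta^+=\sum_k(y_k-x_k)_+,\qquad \Delta(x,y)=\max\{\Delta^-,\Delta^+\}.$$
Thus $\Delta$ is the least number of substitutions, insertions and deletions that turn $x$ into $y$.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\alpha,\ \sigma$ | $1/(\gamma+1)$ and $\gamma/(\gamma+1)$ |
| $p_i$ | $i^{-\gamma}-(i+1)^{-\gamma}$ |
| $m_k$ | $l\,p_{\lceil k/K\rceil}/K$, the Zipfian count of word $k$ |
| $H$ | $K(\gamma l/K)^\alpha$ |
| $b(a)$ | $1/(e^a-1)$ |
| $G(t)$ | $\frac1\sigma\int_0^\infty e^{\alpha ta}b(a)^\sigma da=\frac1\sigma\mathrm{Beta}(\sigma-\alpha t,\alpha)$, for $0\le t<\gamma$ |

### Local Differential Privacy

**Definition 1.** A mechanism $Q$ from bags of $l$ words to bags is $(\epsilon,\delta)$-LDP if $Q(S|x)\le e^\epsilon Q(S|x')+\delta$ for all inputs $x,x'$ and all sets $S$. It is *pure* if $\delta=0$.

The two inputs may differ in every word.

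**Definition 2.** A mechanism has *error* at most $\eta$ if $\mathbb E\,\Delta(X,Y)\le\eta l$ for every $\pi\in\mathcal Z$, where $X$ is a bag of $l$ independent words from $\pi$ and $Y$ is the output. Let $\epsilon^*(l,\eta,\delta)$ be the infimum of the $\epsilon$ for which an $(\epsilon,\delta)$-LDP mechanism with error at most $\eta$ exists.

A mechanism that perturbs each word with probability $\eta$ has error at most $\eta$. Since the vocabulary is unbounded, $\epsilon^*$ is the best budget that can be promised for all vocabulary sizes.

## 3 Protocol Overview

The protocol has two stages.

- *Local perturbation.* Before training, each user applies the mechanism once to his or her bag.
- *Federated training.* Local sampling and global integration proceed as in FedLDA, with the perturbed bag in place of the document and no further noise.

Every message, including its topic labels, is then a post-processing of the perturbed bag. One budget therefore covers the entire training.

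## 4 Design of the Report

### Rounded Representation

A bag has few large counts, and these need not be reported exactly. We round every count at random to a multiple of an integer $r$, preserving its mean. Frequent words lose their last digits, and rare words are subsampled.

### Padding and Trimming

A report $y$ can be *resized* to $l$ words by adding copies of word 1 or by deleting words. Adding words cannot increase $\Delta^-$, deleting words cannot increase $\Delta^+$, and the two are equal when the sizes agree. So resizing never increases $\Delta$, and afterwards $\Delta\le l$. We may therefore assume that outputs have exactly $l$ words.

## 5 Perturbing Mechanism

### Limitation of Prior Mechanisms

The guarantee stated for RRP cannot hold in the worst case. RRP never substitutes a word from the discarded tail of a topic. If $w$ is discarded in every topic, it is output with probability at least $1-\eta$ on input $w$, and with probability $0$ on any other input. So $(\epsilon,2\delta)$-LDP requires $2\delta\ge1-\eta$. We keep privacy worst-case and use Zipf's law only for accuracy.

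Changing the per-word rule does not remove the dependence on $l$.

**Proposition 1.** *Let $\delta\le1/2$ and $\eta\le2^{-\gamma}/16$. Suppose a mechanism passes all $l$ words independently through one fixed word-to-word channel and outputs the resulting bag. If it is $(\epsilon,\delta)$-LDP with error at most $\eta$, then $\epsilon\ge\frac l2\ln\frac1{4\eta}-\ln4$.*

### Bag Randomized Response (BRR)

BRR draws its false answers from a prior on whole bags. Fix $t\in(0,\gamma)$ and $\rho\in(0,\eta/4]$, and set
$$I=(8/\eta)^{1/\gamma},\qquad r=\max\{1,\lfloor\eta l/(2KI)\rfloor\},\qquad R=G(t)Hr^{-\alpha}+t^{-1}\ln(1/\rho).$$
Let $a_k>0$ solve $b(a_k)e^{-ta_k}=m_k/r$. The prior is
$$q(z)=\prod_k(1-e^{-a_k})\,e^{-a_kz_k}.$$

> **Algorithm 1: The BRR mechanism**
>
> **Input:** a bag $x$ of $l$ words.
> 1. Independently for each $k$, round $x_k/r$ to an adjacent integer $z_k$ with $\mathbb Ez_k=x_k/r$.
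> 2. Toss a coin with heads probability $\rho$.
> 3. If the coin shows heads or $q(z)<e^{-R}$, replace $z$ by a fresh sample from $q$.
> 4. Report $rz$. Resize it when a document of $l$ words is required.

### Theoretical Analysis

**Theorem 1.** *For all $\gamma>0$, $K,l\ge1$ and $\eta\in(0,1)$, BRR followed by resizing has error at most $\eta$ and is pure $\epsilon$-LDP with*
$$\epsilon= G(t)\,\gamma^\alpha K\min\Big\{\Big(\frac lK\Big)^{\alpha},\Big(\frac8\eta\Big)^{1/\gamma}\Big\}+\Big(1+\frac1t\Big)\ln\frac1\rho+\ln2 .$$

Taking $t=\gamma/2$ and $\rho=\eta/4$ gives the bound in the abstract. A public ranking is necessary for such a bound. Without one, every point mass on a vocabulary $\mathcal V$ must be handled. Some word has expected output count at most $l/|\mathcal V|$ on a given input, and comparing with the bag made of that word gives $e^\epsilon\ge(1-\eta-\delta)|\mathcal V|$.

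To state the optimal budget, define for $\xi\ge0$
$$F(\xi)=\sup_{\lambda,\mu>0}\Big\{\frac1\sigma\int_0^\lambda\Big(\frac1{e^a-1}-\frac1{e^{a+\mu}-1}\Big)^{\sigma}da-(\lambda+\mu)\xi\Big\}.$$

**Theorem 2.** *Fix $\gamma>0$, $K\ge1$ and $\delta\in[0,1)$. As $\eta\to0$, uniformly over $l\ge1$, we have $\epsilon^*(l,\eta,\delta)=(1+o(1))\,\mathcal E$, where*
$$\mathcal E=\begin{cases}H\,F\Big(\dfrac{\eta l}{(1-\delta)H}\Big)&\text{if }\eta l\ge1,\\[2ex] \displaystyle\min_{0<t<\gamma}\Big\{H\,G(t)+\Big(1+\frac1t\Big)\ln\frac1\eta\Big\}&\text{if }\eta l<1.\end{cases}$$
*In particular, $\epsilon^*=\Theta\big(\min\{\eta^{-1/\gamma},l^{1/(\gamma+1)}\}+\ln(1/\eta)\big)$ for small $\eta$.*

So BRR always has the optimal order for small $\eta$. With a suitable $t$, it also has the optimal constant when $\eta l/H\to0$. In the remaining range the constant is attained by a second mechanism, which replaces rounding by skewed geometric noise tuned to the document. The multipliers $\lambda$ and $\mu$ are the prices of a deletion and an insertion. We make no claim about the running time of that mechanism.

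**Theorem 3.** *Let $N$ users independently run BRR with $t\le1$, each on $l$ independent words from some distribution in $\mathcal Z$. Let $\phi_k$ be the total count of word $k$ in their documents, and $\hat\phi_k$ its total count in the reports before resizing, both divided by $Nl$. Then for every $k$,*
$$\mathbb E|\hat\phi_k-\phi_k|\le8\rho+\frac{\eta^{1+1/\gamma}}{4K\sqrt N}.$$

For $K=\gamma=1$, take $t=1/2$ and $\rho=\eta^2/(4\sqrt N)$. Relative to the Zipf probability $p_k\ge1/(2k^2)$, the error is then $O(\eta^2k^2/\sqrt N)$. Like Theorem 2 of Wang, Tong, and Shi (2020), this concerns aggregated counts and not the convergence of the sampler.

## 6 Comparison of Budgets

Table 2 specializes the results to $K=\gamma=1$ and $\eta\to0$. Its last three rows are for pure LDP. The constant $1.757$ is $4\max_y(y/\cosh y)^2$, rounded.

**Table 2: Budget for $l$ words.**

| Mechanism | Range | Budget |
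|---|---|---|
| RRP, as stated | each iteration, additive slack $2l\delta$ | $l\ln\frac{1-\eta}{\eta\delta\delta_0}$ |
| Any fixed word-by-word channel | $\delta\le1/2$ | $\ge\frac l2\ln\frac1{4\eta}-\ln4$ |
| Optimal | $\eta\sqrt l\to\infty$ | $\sim1.757/\eta$ |
| Optimal | $\eta\sqrt l\to0$ and $\ln(1/\eta)=o(\sqrt l)$ | $\sim2\pi\sqrt l$ |
| Optimal | $\sqrt l=o(\ln(1/\eta))$ | $\sim2\ln(1/\eta)$ |

The optimal budgets are still large in absolute terms. Theorem 2 shows that this is unavoidable when each released document must be nearly faithful. It does not restrict protocols that only estimate population statistics.

## 7 Related Work

**Private Topic Models.** Besides FedLDA, Zhao et al. (2021) apply randomized response to word indicators. Their stated budget per document is proportional to the vocabulary size. Fernandes, Dras, and McIver (2019) perturb bags word by word under a metric relaxation of privacy.

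**Local Differential Privacy.** Randomized response is due to Warner (1965). For one symbol, Ghazi et al. (2021) give the exactly optimal pure mechanism for a given prior, and Kalantari, Sankar, and Sarwate (2018) treat classes of priors. We claim no improvement on these for $l=1$. Acharya, Liu, and Sun (2023) estimate a common distribution on a finite alphabet from users with several samples each.

The closest multi-word result is that of Asoodeh (2026), which builds on private sampling (Husain et al. 2020; Park, Asoodeh, and Lee 2024). It shows that releasing $l$ approximately independent samples from a private distribution, at fixed accuracy, costs $\frac{|\mathcal V|-1}2\ln l+O(1)$ on a fixed finite vocabulary. That criterion differs from ours, and the budget grows with both $|\mathcal V|$ and $l$. Capping a likelihood ratio and mixing with a reference distribution, as in our Lemma 1, is a standard device in that line of work.

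**Source Coding.** Varshney and Goyal (2007) study the savings from ignoring order. The rate $l^{1/(\gamma+1)}$ is known, up to constants, as the lossless redundancy of power-law envelope classes (Boucheron, Garivier, and Gassiat 2009; Acharya et al. 2014). We borrow Poisson sampling from the latter paper. Our use of multipliers follows rate–distortion duality (Berger 1971; Kostina and Verdú 2012), and our single-count calculation is related to that of Tan and Yao (1975) for absolute error. Unbiased rounding (e.g., Alistarh et al. 2017) and truncated geometric noise (Ghosh, Roughgarden, and Sundararajan 2012) are also standard. To our knowledge, the optimal LDP budget for a Zipfian bag was not previously known.

## 8 Conclusion

Under a Zipf tail with public rankings, a whole bag of words can be released with pure LDP at a budget that does not grow with the vocabulary, the document length or the training time. We determined the optimal budget to first order as the error tends to zero. Learning the rankings privately within the same protocol, and an empirical evaluation, remain to be done.

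---

# Supplementary Material

## A Basic Tools

Write $x^0$ for the bag of $l$ copies of word 1. The point mass on word 1 belongs to $\mathcal Z$.

The sequence $m_k$ is nonincreasing, and its sum over the levels $\ge i$ is $li^{-\gamma}$. If $c_k\ge0$ is nondecreasing and constant on levels, summation by parts gives
$$l\sum_k\pi_kc_k\le\sum_km_kc_k\qquad(\pi\in\mathcal Z).\tag{1}$$

Let $g(y)=(H/y)^{\gamma+1}$. Since $\gamma(i+1)^{-\gamma-1}\le p_i\le\gamma i^{-\gamma-1}$, we have
$$g(k+2K)\le m_k\le g(k).\tag{2}$$
Hence, if $f(m)=\int_0^mf'$ with $f'\ge0$,
$$\sum_kf(m_k)\le\int_0^\infty f(g(y))\,dy=H\int_0^\infty m^{-\alpha}f'(m)\,dm.\tag{3}$$

Let $M$ be a decreasing bijection of $(0,\infty)$ with inverse $A$, and let $\varphi(a)=\int_0^a\varphi'$ with $\varphi'\ge0$. Tonelli's theorem gives
$$\int_0^\infty m^{-\alpha}\varphi(A(m))\,dm=\frac1\sigma\int_0^\infty M(a)^\sigma\varphi'(a)\,da.\tag{4}$$

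**Lemma 1.** *Let $W$ be a channel into a countable set, $q$ a distribution on that set, and $R\ge0$. On input $x$, draw $Y\sim W(\cdot|x)$ and apply a test that passes only if $W(Y|x)\le e^Rq(Y)$. If it fails, or if an independent coin of probability $\rho$ shows heads, replace $Y$ by a fresh sample from $q$. This mechanism is pure $(R+\ln(2/\rho))$-LDP.*

*Proof.* On every input, the probability of the output $y$ lies between $\rho q(y)$ and $(e^R+1)q(y)\le2e^Rq(y)$. ∎

**Lemma 2.** *Fix $\tau\in(0,1)$ and let $n\to\infty$. Let $J$ be the set of words with level in $[\tau n/K,\,n/(\tau K)]$. Let $\Lambda_k\ge0$, $k\in J$, be independent with mean $(1-\tau)m_k$ and variance $O(m_k^2)$. With probability $1-O(1/n)$, putting mass $\Lambda_k/l$ on each $k\in J$ and the rest on word 1 defines a distribution in $\mathcal Z$.*

*Proof.* On $J$ we have $m_k=\Theta(ln^{-\gamma-1})$, so the total variance is $O(l^2n^{-2\gamma-1})$. For a level $i$ of $J$, the sum of $\Lambda_k$ over the levels $\ge i$ has mean below $li^{-\gamma}$ by at least $\tau li^{-\gamma}=\Omega(ln^{-\gamma})$. By Kolmogorov's maximal inequality, all these sums are at most $li^{-\gamma}$ with probability $1-O(1/n)$. The constraints at the other levels follow. ∎

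## B Proof of Proposition 1

Let $W$ be the channel and $s=2^{-\gamma}$. Accuracy on $x^0$ gives $W(2|1)\le\eta$. The distribution with mass $s$ on word 2 and $1-s$ on word 1 lies in $\mathcal Z$. Accuracy for it gives
$$s-sW(2|2)-(1-s)W(2|1)\le\eta,$$
so $W(2|2)\ge7/8$.

By Markov's inequality, the event $Y_2\ge l/2$ has probability at least $3/4$ on the bag of $l$ copies of word 2. On $x^0$ it has probability at most $2^l\eta^{l/2}$. Therefore $3/4\le e^\epsilon(4\eta)^{l/2}+1/2$. ∎

## C Proofs of Theorems 1 and 3

Define
$$f_t(m)=\min_{a>0}\Big\{-\ln(1-e^{-a})+m\,\frac{e^{ta}-1}t\Big\}.$$
The minimizer $a_t(m)$ solves $b(a)e^{-ta}=m$. Also $f_t(0+)=0$ and $f_t'(m)=(e^{ta_t(m)}-1)/t$. By (4),
$$\int_0^\infty m^{-\alpha}f_t'(m)\,dm=G(t).\tag{5}$$
Applying (3) to $f_t(\cdot/r)$ gives $\sum_kf_t(m_k/r)\le G(t)Hr^{-\alpha}$. In particular, $q$ is a probability distribution on bags.

**Privacy.** The test $q(z)\ge e^{-R}$ is admissible in Lemma 1. Moreover $r\ge1$ and $r\ge\eta l/(4KI)\ge l/(KI^{\gamma+1})$. Hence
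$$Hr^{-\alpha}\le\gamma^\alpha K\min\{(l/K)^\alpha,I\},$$
which gives the stated budget.

**Replacement probability.** Let $z$ be the vector after step 1, and let $c_k=e^{ta_k}$. Given $x$, the expectation $\mathbb Ec_k^{z_k}$ is the piecewise linear interpolant of $j\mapsto c_k^j$, evaluated at $x_k/r$. This interpolant is convex. Jensen's inequality for a $\mathrm{Bin}(x_k,1/r)$ variable gives
$$\mathbb E[c_k^{z_k}\mid x]\le\big(1+(c_k-1)/r\big)^{x_k}.$$
By the independence of the words and (1),
$$\mathbb E\prod_kc_k^{z_k}\le\Big(1+\sum_k\pi_k\frac{c_k-1}r\Big)^l\le\exp\Big(\sum_k\frac{m_k}r(c_k-1)\Big).$$
Thus
$$\mathbb E\,q(z)^{-t}\le\exp\Big(t\sum_kf_t(m_k/r)\Big)\le\rho e^{tR}.$$
By Markov's inequality, the test fails with probability at most $\rho$. So step 3 replaces $z$ with probability at most $2\rho$.

**Error.** There is no rounding error if $r=1$. Otherwise $r\le\eta l/(2KI)$. With $j=x_k\bmod r$,
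$$\mathbb E\big[|rz_k-x_k|\ \big|\ x\big]=2j(1-j/r)\le\min\{r/2,\,2x_k\}.$$
Use the first bound on the levels below $\lceil I\rceil$ and the second on the others:
$$\mathbb E\|rz-X\|_1\le KIr/2+2lI^{-\gamma}\le\eta l/2 .$$
After resizing, replacements add at most $2\rho l\le\eta l/2$. This proves Theorem 1. ∎

**Aggregated counts.** Given the documents, the rounding errors of different users are independent and centered, with variance at most $r^2/4$. They vanish if $r=1$. Otherwise they contribute at most
$$\frac r{2l\sqrt N}\le\frac{\eta^{1+1/\gamma}}{4K\sqrt N}.$$

Before replacement, $rz_k\le x_k+r\le2l$. A fresh sample has $\mathbb E\,rz_k=rb(a_k)$. From $b(a_k)=(m_k/r)(1+1/b(a_k))^t$ and $t\le1$ we get $b(a_k)\le\max\{1,2m_k/r\}$, so $rb(a_k)\le2l$. Replacements therefore contribute at most $2\rho\cdot4l/l=8\rho$. This proves Theorem 3. ∎

## D The Function $F$

Put $M_\mu(a)=b(a)-b(a+\mu)$. This is a decreasing bijection of $(0,\infty)$; let $A_\mu$ be its inverse. We have $1/a-1/2\le b(a)\le1/a$ and $-b'(a)=1/(4\sinh^2(a/2))$. Consequently
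$$M_\mu(a)\le\frac\mu{a(a+\mu)},\qquad\frac1{m+1/2+1/\mu}\le A_\mu(m)\le\frac1m.\tag{6}$$
The first bound is tight up to a constant factor when $a+\mu$ is bounded, and up to $1+o(1)$ when $a+\mu\to0$.

Given $\lambda,\mu>0$, define
$$\Psi=\frac1\sigma\int_0^\lambda M_\mu(a)^\sigma da,\qquad\psi(m)=\int_0^m\min\{\lambda,A_\mu(u)\}\,du,$$
$$C(a)=\frac{(1-e^{-\lambda})(1-e^{-a-\mu})}{(1-e^{-\lambda-\mu})(1-e^{-a})}\quad(0<a\le\lambda),\qquad\kappa(x,y)=e^{-\lambda(x-y)_+-\mu(y-x)_+}.$$
Then $\ln C(a)=\int_a^\lambda M_\mu$ and $\psi(m)=\int_0^\lambda\min\{m,M_\mu(a)\}\,da$. It follows that
$$\psi(m)=\ln C(a)+am\quad\text{for }a=\min\{\lambda,A_\mu(m)\}.\tag{7}$$
By (3), (4) and (6),
$$\sum_k\psi(m_k)\le\int_0^\infty\psi(g(y))\,dy=H\Psi,\qquad\Psi\le\frac{\lambda^\alpha}{\alpha\sigma},\qquad\psi(m)\le2\ln(1+\lambda m).\tag{8}$$

The function $F$ is nonincreasing and is a supremum of continuous functions. So $F(\xi)\to F(0)$ as $\xi\downarrow0$. By monotone convergence, $F(0)=G(0)=\pi/(\sigma\sin\pi\alpha)$.

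From now on write
$$D=\eta l,\qquad\xi=D/H,\qquad\omega=\xi^{-1/\sigma},\qquad n=H\omega^\alpha=\omega D=K(\gamma/\eta)^{1/\gamma}.$$
Note that $g(nv)=v^{-\gamma-1}/\omega$.

**Lemma 3.** *Fix $\xi_0>0$. For $\xi\ge\xi_0$, we have $HF(\xi)=\Theta(n)$, and the supremum defining $F(\xi)$ is attained with $\lambda,\mu=\Theta(\omega)$. Moreover, $F((1+\tau)\xi)\ge(1-O(\tau))F(\xi)$.*

*Proof.* Let
$$\Psi_0(\lambda,\mu)=\frac1\sigma\int_0^\lambda\Big(\frac\mu{a(a+\mu)}\Big)^\sigma da .$$
This function is homogeneous of degree $\alpha<1$, is continuous on the closed quadrant, and vanishes on both axes.

Since $\omega$ is bounded, the choice $\lambda=\mu=c\omega$ with a small constant $c$ gives $F(\xi)\ge c'\omega^\alpha$ for some $c'>0$. On the other hand,
$$\Psi-(\lambda+\mu)\xi\le\omega^\alpha\big[\Psi_0(\lambda/\omega,\mu/\omega)-\lambda/\omega-\mu/\omega\big].$$
The bracket is bounded above, and it is at least $c'$ only on a compact subset of the open quadrant. This proves the first two claims. For the last, evaluate the objective for $(1+\tau)\xi$ at the maximizer for $\xi$. ∎

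The same argument gives $HF(\xi)\sim n\sup(\Psi_0-\lambda-\mu)$ as $\xi\to\infty$. For $\gamma=1$, substituting $\lambda=\mu\sinh^2y$ gives $\Psi_0=4\sqrt\mu\,y$. The supremum is then $4\max_y(y/\cosh y)^2$, as used in Table 2.

## E Upper Bound When $\xi\ge\xi_0$

We show that $\epsilon^*(l,\eta,0)\le(1+o(1))HF(\xi)$ as $\eta\to0$. Fix a large constant $L$, and then a small $\tau>0$. Let $\mathcal B=[\omega/L,L\omega]^2$.

**A family of channels.** By (2) and the remark after (6), there is a multiple $n'=O_L(n)$ of $K$ such that $m_k\le M_\mu(\lambda)$ for all $k>n'$ and all $(\lambda,\mu)\in\mathcal B$. For $(\lambda,\mu)\in\mathcal B$ set
$$a_k=\min\{(1-\tau)\lambda,A_\mu(m_k)\}\quad(k\le n'),\qquad a_k=\lambda\quad(k>n').$$
This sequence is nondecreasing and constant on levels.

The channel $W$ outputs $Y_k=0$ for $k>n'$, and
$$Y_k=(x_k+\Gamma_k-\Gamma_k')_+\qquad(k\le n').$$
Here $\Gamma_k,\Gamma_k'$ are independent geometric variables on $\{0,1,\dots\}$, with ratios $e^{-a_k-\mu}$ and $e^{a_k-\lambda}$.

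Summing geometric series shows that a coordinate with parameter $a$ has transition law $C(a)e^{ax}\kappa(x,y)\,q_{a,\lambda}(y)$, where
$$q_{a,\lambda}(y)=\frac{1-e^{-a}}{1-e^{-\lambda}}\,e^{-ay}\,(1-e^{a-\lambda})^{\mathbf 1[y>0]}$$
is a probability distribution. This includes the case $a=\lambda$. With $q=\prod_kq_{a_k,\lambda}$,
$$\ln\frac{W(y|x)}{q(y)}=V(x)-\lambda\Delta^--\mu\Delta^+,\qquad V(x)=\sum_k\big(\ln C(a_k)+a_kx_k\big).\tag{9}$$

**Typical documents.** Call $x$ *typical* if, for each $i\le n'/K+1$, it has at most $(1+\tau)li^{-\gamma}$ words of level $\ge i$. These thresholds are $\Omega_L(D)$, hence $\Omega_L(n)$. By the Chernoff bound, $X$ is atypical with probability $O(n)e^{-\Omega(n)}=o(\eta)$ under every $\pi\in\mathcal Z$.

For typical $x$, summation by parts gives $\sum_ka_kx_k\le(1+\tau)\sum_ka_km_k$. If $a_k=(1-\tau)\lambda$, then $a_km_k\le\psi(m_k)$, and $\ln C(a_k)\le2\tau$ by (6). For all other $k$, (7) applies. So by (8), simultaneously for all points of $\mathcal B$,
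$$V(x)\le H\Psi+O_L(\tau)n\le\Big(\frac{L^\alpha}{\alpha\sigma}+O_L(\tau)\Big)n<Ln.\tag{10}$$

**Tuning to the document.** The quantities $d^\pm=\mathbb E[\Delta^\pm\mid x]$ are continuous in $(\lambda,\mu)$. By Brouwer's theorem, the map
$$(\lambda,\mu)\mapsto\operatorname{Proj}_{\mathcal B}\big(\lambda+d^--D,\ \mu+d^+-D\big)$$
has a fixed point. Choose one for each $x$. This defines a single channel, still denoted by $W$.

At the fixed point, $d^->D$ forces $\lambda=L\omega$, and $d^-<D$ forces $\lambda=\omega/L$. The same holds for $d^+$ and $\mu$.

The expectation of (9) is a relative entropy, so $\lambda d^-+\mu d^+\le V(x)$. For typical $x$, (10) and $L\omega D=Ln$ exclude both $d^->D$ and $d^+>D$. Hence
$$d^\pm\le D,\qquad\lambda d^-+\mu d^+\ge(\lambda+\mu)D-2n/L .$$

Given $x$, each of $\omega\Delta^\pm$ is a constant plus a sum of $n'$ independent nonnegative terms. The terms are bounded by $\omega\Gamma_k$ or $\omega\Gamma_k'$, which exceed $u$ with probability at most $e^{-\tau u/L}$. By Bernstein's inequality, $|\Delta^\pm-d^\pm|\le\tau D$ except with probability $e^{-\Omega(n)}=o(\eta)$. On that event, for typical $x$, (9) and (10) give
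$$\Delta\le(1+\tau)D,\qquad\ln\frac{W(Y|x)}{q(Y)}\le HF(\xi)+\big(2/L+O_L(\tau)\big)n.\tag{11}$$

**A common reference distribution.** The distribution $q$ depends on $x$ through the tuning. Round each $a_k$ with $k\le n'$ down to an integer power $a_k'$ of $1+\tau$, and round $\lambda$ up to such a power $\lambda'$. Since $(1-e^{-u})/u$ is decreasing,
$$q_{a_k,\lambda}\le(1+\tau)^2q_{a_k',\lambda'} .$$

By (6), for small $\eta$ all the $a_k$ lie in $[1/(3l),L\omega]$. The endpoints have ratio $3Ln/\eta=n^{O(1)}$. So $(a_1',\dots,a'_{n'},\lambda')$ is a nondecreasing sequence with $O(\ln n)$ available values. There are $e^{O(\ln^2n)}$ such sequences.

Let $\bar q$ be the uniform mixture of the corresponding product distributions, with zero counts beyond $n'$. It does not depend on $x$, and $q\le e^{2\tau n'+o(n)}\bar q$.

Apply Lemma 1 to $W$ and $\bar q$, with the test $W(Y|x)\le e^R\bar q(Y)$ and
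$$R=HF(\xi)+\big(2/L+O_L(\tau)\big)n,\qquad\rho=\tau\eta .$$
Then resize. By (11), the error is at most $(1+3\tau)\eta$ for small $\eta$. The budget is $R+o(n)$.

Finally, run this construction with $\eta/(1+3\tau)$ in place of $\eta$, and let $\tau\to0$ and then $L\to\infty$. Lemma 3 gives the claim. ∎

## F Lower Bound When $\xi\ge\xi_0$

Fix $\zeta>0$, and let $Q$ be $(\epsilon,\delta)$-LDP with $\epsilon\le(1-\zeta)HF(\xi)$. We show that
$$\Pr(\Delta\le D)\le\delta+o(1)\quad\text{for some }\pi\in\mathcal Z.\tag{12}$$

**A prior on distributions.** Let $(\lambda,\mu)$ be the maximizer in Lemma 3. Take a small $\tau$, and let $J$ be as in Lemma 2. For $k\in J$ put
$$\tilde m_k=(1-\tau)m_k,\qquad a_k=\min\{\lambda,A_\mu(\tilde m_k)\}.$$
Then $\tilde m_k\le M_\mu(a_k)\le b(a_k)$.

Independently for each $k$, let $\Lambda_k$ be exponential with mean $b(a_k)$ with probability $\tilde m_k/b(a_k)$, and zero otherwise. Its mean is $\tilde m_k$, and its variance is at most $2\tilde m_kb(a_k)$. On $J$ we have $m_k=\Theta(1/\omega)$, and $b(a_k)=O(1/\omega)$ by (6). So Lemma 2 applies.

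Given $\Lambda$, let $X_k\sim\mathrm{Poisson}(\Lambda_k)$ independently. The marginal law $P_k$ of $X_k$ has mean $\tilde m_k$ and is proportional to $e^{-a_kx}$ on $x\ge1$. These two properties determine it.

**Small balls.** Define
$$\nu(0)=\frac{1-e^{-\lambda}}{1-e^{-\lambda-\mu}},\qquad\nu(x)=(1-e^{-\mu})\,\nu(0)\quad(x\ge1).$$
Summing geometric series gives
$$\sum_x\nu(x)e^{-ax}=C(a),\qquad\sum_x\nu(x)\kappa(x,y)=1\quad\text{for every }y\ge0 .$$
In particular, $\nu(x)e^{-ax}/C(a)$ is a distribution with mean $M_\mu(a)$.

Let $u_k=\tilde m_k/M_\mu(a_k)$ and $\nu_k=u_k\nu+(1-u_k)\mathbf 1_{\{0\}}$. Either $u_k=1$, or $a_k=\lambda$ and $C(a_k)=1$. In both cases,
$$P_k(x)=\nu_k(x)e^{-a_kx}/C(a_k),\qquad\sum_x\nu_k(x)\kappa(x,y)\le1 .$$
Let $V=\sum_{k\in J}(\ln C(a_k)+a_kX_k)$. Multiplying over $J$ gives, for every bag $y$ and every $V_0$,
$$\Pr\big(\Delta(X_J,y_J)\le D,\ V\ge V_0\big)\le e^{(\lambda+\mu)D-V_0}.\tag{13}$$

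**The size of $V$.** By (7), the concavity of $\psi$, and (2), for large $n$,
$$\mathbb EV=\sum_{k\in J}\psi(\tilde m_k)\ge(1-\tau)\,n\int_{2\tau}^{1/(2\tau)}\psi(g(nv))\,dv .$$
By (8), the integrand is at most $2\ln(1+O(v^{-\gamma-1}))$, which is integrable on $(0,\infty)$. So for a small enough constant $\tau$,
$$\mathbb EV\ge H\Psi-\zeta HF(\xi)/4 .$$
Also,
$$\operatorname{Var}V\le\sum_{k\in J}a_k^2\tilde m_k\big(1+2b(a_k)\big)\le(\lambda+2)\,\mathbb EV=O(n).$$
By Chebyshev's inequality, $V\ge V_0:=H\Psi-\zeta HF(\xi)/2$ with probability $1-o(1)$.

**Using privacy.** Define
$$\chi(x_J)=\min\Big\{1,\ e^\epsilon\,Q\big(\{y:\Delta(x_J,y_J)\le D\}\mid x^0\big)\Big\}.$$
For every input $x$, privacy gives $\Pr(\Delta\le D\mid x)\le\delta+\chi(x_J)$. In the Poisson model, (13) gives
$$\mathbb E\chi\le o(1)+e^{\epsilon+(\lambda+\mu)D-V_0}\le o(1)+e^{-\zeta HF(\xi)/2}=o(1).$$
By Lemma 2, there is a value of $\Lambda$ that defines some $\pi\in\mathcal Z$ and has $\mathbb E[\chi\mid\Lambda]=o(1)$.

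It remains to pass to documents of exactly $l$ words. We have $s:=\pi(J)\le(\tau n/K)^{-\gamma}=o(1)$. The total variation distance between $\mathrm{Bin}(l,s)$ and $\mathrm{Poisson}(ls)$ is at most $s$ (Barbour and Hall 1984). Given the total count on $J$, the two models agree. So $\mathbb E\chi=o(1)$ also for $l$ words from $\pi$, which proves (12).

By (12), the error of $Q$ is at least $(1-\delta-o(1))\eta$. Apply this with $(1+\zeta)\eta/(1-\delta)$ in place of $\eta$, and let $\zeta\to0$. Lemma 3 yields
$$\epsilon^*(l,\eta,\delta)\ge(1-o(1))\,HF\big(\xi/(1-\delta)\big).\qquad∎$$

## G Completion of the Proof of Theorem 2

Put $T=\ln(1/\eta)$. Every sequence of pairs $(l,\eta)$ with $\eta\to0$ has a subsequence in one of the four cases below. It therefore suffices to treat each case.

We use one upper bound repeatedly. By Theorem 1 with $\rho=\eta/4$, for every $t\in(0,\gamma)$,
$$\epsilon^*\le HG(t)+(1+1/t)\ln(4/\eta)+\ln2.\tag{14}$$
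This gives $\epsilon^*\le(1+o(1))\mathcal E$ whenever $\eta l<1$. If instead $\eta l\ge1$, then $l\to\infty$ and $T\le\ln l=o(H)$. Thus $\eta l<1$ eventually in Cases 3 and 4, and only lower bounds are needed there.

**Case 1: $\xi$ is bounded away from zero.** Here $l\to\infty$ and $\eta l\to\infty$. Section F gives the lower bound. For the upper bound, output $x$ with probability $\delta$, and otherwise run the mechanism of Section E with error $\eta/(1-\delta)$. The result is $(\epsilon,\delta)$-LDP and has error at most $\eta$.

**Case 2: $\xi\to0$ and $T/H\to0$.** Both branches of $\mathcal E$ are asymptotic to $HG(0)$. The upper bound follows from (14) by letting $t\downarrow0$. For the lower bound, increase $\eta$ to $\xi_0H/l$, which still tends to zero and can only decrease $\epsilon^*$. Apply Section F and let $\xi_0\downarrow0$.

**Case 3: $T/H\to\infty$.** Now $\mathcal E\sim(1+1/\gamma)T$ and $\ln l=o(T)$. Let $s=2\eta/(1-\delta)$ and $i=\lfloor s^{-1/\gamma}\rfloor$.

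Accuracy on $x^0$ shows that some word $k\in\{2,\dots,i\}$ has $\mathbb E[Y_k\mid x^0]\le\eta l/(i-1)$. The distribution with mass $s$ on $k$ and $1-s$ on word 1 lies in $\mathcal Z$. For each $x$, privacy gives
$$x_k-\mathbb E[\Delta\mid x]\le\mathbb E[\min\{x_k,Y_k\}\mid x]\le e^\epsilon\frac{\eta l}{i-1}\mathbf 1[x_k>0]+\delta x_k .$$
Average over $X$, using $\mathbb EX_k=ls$ and $\Pr(X_k>0)\le ls$. This gives $e^\epsilon\ge(i-1)/(ls)$, so
$$\epsilon\ge(1+1/\gamma)T-\ln l-O(1).$$

**Case 4: $T/H\to\beta\in(0,\infty)$.** Here $H\to\infty$, $\ln l=o(H)$ and $H=o(l)$. The function $t^2G'(t)$ increases from $0$ to $\infty$ on $(0,\gamma)$. Let $t_*$ solve $t_*^2G'(t_*)=\beta$. Then
$$\mathcal E/H\to G(t_*)+\beta/t_*+\beta .$$

Let $Q$ be $(\epsilon,\delta)$-LDP with error at most $\eta$, and let
$$S=\{x^0\}\cup\{x:Q(x|x)\ge(1+\delta)/2\}.$$
Each $x\in S\setminus\{x^0\}$ has $Q(x|x^0)\ge e^{-\epsilon}(1-\delta)/2$, and these probabilities sum to at most $\eta l$. Also, $Y\ne X$ implies $\Delta\ge1$. Hence
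$$|S|\le1+e^{\epsilon-\beta H+o(H)},\qquad\Pr_\pi(X\notin S)\le\frac{2\eta l}{1-\delta}=e^{-\beta H+o(H)}\quad(\pi\in\mathcal Z).\tag{15}$$
It suffices to show that $\liminf H^{-1}\ln|S|\ge G(t_*)+\beta/t_*$.

Fix $t<t_*$ and a small $\tau$. Take $J$ as in Lemma 2, with $H$ in place of $n$. Put $\tilde m_k=(1-\tau)m_k$ and $a_k=a_t(\tilde m_k)$, so that $b(a_k)=\tilde m_ke^{ta_k}$.

Let $U_k$, $k\in J$, be independent standard exponential variables. We compare two laws of $(U,X_J)$.

- Under $P$, the $X_k$ are independent $\mathrm{Poisson}(\tilde m_kU_k)$ variables given $U$.
- Under $\tilde P$, they are independent $\mathrm{Poisson}(b(a_k)U_k)$ variables given $U$. Marginally, $X_k$ is then geometric with ratio $e^{-a_k}$.

Define
$$\iota=\sum_{k\in J}\tilde m_k\,\varphi(a_k),\quad\text{where }\varphi(a)=tae^{ta}-e^{ta}+1,$$
$$h=\sum_{k\in J}\big(-\ln(1-e^{-a_k})+a_kb(a_k)\big)=\sum_{k\in J}f_t(\tilde m_k)+\iota/t .$$
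By (2), these are Riemann sums. Let $H\to\infty$ and then $\tau\to0$. By (5), and by (4) with $\varphi'(a)=t^2ae^{ta}$,
$$\frac\iota H\to\alpha\int_0^\infty m^{-\alpha}\varphi(a_t(m))\,dm=t^2G'(t)<\beta,\qquad\frac hH\to G(t)+tG'(t).\tag{16}$$
Choose $\tau$ so small that $\lim\iota/H<\beta$.

On $J$, the numbers $\tilde m_k$ and $a_k$ are bounded above and below by positive constants. By Chebyshev's inequality and Lemma 2, the following hold together with $\tilde P$-probability $1-o(1)$:

1. $\sum_{k\in J}X_k=O(H)$.
2. The marginal probability $\tilde P(X_J)$ equals $e^{-h+o(H)}$.
3. $\ln(d\tilde P/dP)=\sum_{k\in J}\big[ta_kX_k-(b(a_k)-\tilde m_k)U_k\big]=\iota+o(H)$.
4. The values $\Lambda_k=\tilde m_kU_k$ define a distribution $\pi\in\mathcal Z$.

Suppose that $\ln|S|\le h-\zeta H$ along a subsequence, for some $\zeta>0$. By item 2, with $\tilde P$-probability $1-o(1)$ the vector $X_J$ is not the restriction of any member of $S$. By item 3, the event that this occurs together with items 1–4 has $P$-probability at least $e^{-\iota-o(H)}$. Fix a value of $U$ satisfying item 4 for which the conditional probability of this event is at least as large.

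For the corresponding $\pi$ we have $s:=\pi(J)=O(H/l)$. Consider a vector on $J$ with total $j=O(H)$. Its probability under $l$ words from $\pi$, divided by its Poisson probability, is
$$\frac{l!}{(l-j)!\,l^j}\,(1-s)^{l-j}e^{ls}\ge e^{-O(H^2/l)}=e^{-o(H)}.$$
Hence $\Pr_\pi(X\notin S)\ge e^{-\iota-o(H)}$, which contradicts (15).

Therefore $\ln|S|\ge h-o(H)$. Letting $\tau\to0$ and then $t\uparrow t_*$ in (16) gives the required bound.

**The order of $\mathcal E$.** If $\eta l\ge1$, Lemma 3 and $0<F(0)<\infty$ give $\mathcal E=\Theta(\min\{n,H\})$, and $T=o(\min\{n,H\})$. If $\eta l<1$, then $\mathcal E=\Theta(H+T)$ and $H=O(n)$. Since $n=\Theta(\eta^{-1/\gamma})$ and $H=\Theta(l^{1/(\gamma+1)})$, the last statement of Theorem 2 follows. ∎
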